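# Sharp Last-Iterate Rates of a Decentralized Primal-Dual Proximal Algorithm under a Growth Condition on the Multipliers Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the decentralized primal-dual proximal algorithm of Feng et al. for convex composite problems with local equality and box constraints. When Lagrange multipliers exist, its squared fixed-point residual is known to be $o(1/k)$. With the same iteration and the same uncoordinated stepsizes, we prove the rate $o(1/k^{1+\theta})$ whenever the multipliers satisfy a growth condition with exponent $\theta\in(0,1]$. This condition involves the smooth costs only through their gradients at one solution. It holds automatically with $\theta=1$ if each nonsmooth cost is a maximum of finitely many convex functions with locally Lipschitz gradients. The objective error, consensus error and constraint violation of the last iterate are then $o(1/k)$, for arbitrary convex smooth costs. It holds with some $\theta>0$ if the nonsmooth costs are semialgebraic. For every $\theta\in(0,1]$, examples show that the growth condition implies no better rate. All rates are asymptotic and concern a fixed finite-dimensional instance.

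## 1. Introduction

In decentralized optimization, agents minimize a sum of private costs while communicating only with their neighbors. Fixed-stepsize methods for this task include EXTRA [2], PG-EXTRA [3] and NIDS [4]. Feng et al. [1] treated smooth and nonsmooth costs together with local constraints. Their edge-based algorithm is an instance of the splitting of Latafat, Freris and Patrinos [5], which is closely related to those of Condat [6] and Vũ [7]. Theorem 1 of [1] gives convergence and an $O(1/k)$ rate, derived from the summability of the squared residuals $\|U^{k+1}-U^k\|^2$.

The standard nonergodic analysis, developed for primal-dual splitting by Davis [8], improves this to $o(1/k)$ at the last iterate. The resulting errors in the objective and the constraints are $o(1/\sqrt k)$. Faster rates are known in three settings.

- Error bounds for the whole fixed-point map give linear or polynomial rates [5,9,10]. Such bounds restrict the smooth costs and can fail even for one-dimensional gradient descent.
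- Anchoring or momentum gives a squared residual of $O(1/k^2)$ or $o(1/k^2)$ [11,12], but changes the algorithm.
- For Douglas–Rachford splitting of two functions, one of them smooth, Davis and Yin [13] obtained a squared residual of $o(1/k^2)$ under a stepsize restriction. See Liu and Hu [14] for recent objective bounds. This setting excludes interacting nonsmooth terms, which are present as soon as several agents have private regularizers or constraints.

Our contributions are the following.

1. We bound the residual in terms of the distance from the dual iterates to the multiplier set. If the multipliers have growth exponent $\theta$, the squared residual is $o(1/k^{1+\theta})$ (Theorem 1). No growth is required of the primal problem.
2. We verify the condition for arbitrary convex costs $f_i$ with Lipschitz gradients (Theorem 2). Piecewise smooth nonsmooth costs give $\theta=1$, without strong convexity, separability, strict complementarity or uniqueness. Group and nuclear norms give $\theta=1$ under a relative interior condition. Semialgebraic nonsmooth costs give some $\theta>0$.
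3. We prove that Theorem 1 is optimal for every $\theta\in(0,1]$, including the little-$o$ (Theorem 3).

Our constants depend on the instance. The results are therefore compatible with worst-case lower bounds for related methods, in which the instance is chosen after the number of iterations [15,16].

**Organization:** Section 2 states the problem and the growth condition, and Section 3 recalls the algorithm. Section 4 proves the rates, Section 5 gives the matching examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Graph Theory and Notations

The network is an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m$ agents, and $\mathcal N_i$ is the neighbor set of agent $i$. Each edge is counted once. We put $C_{ij}=I$ if $i<j$ and $C_{ij}=-I$ otherwise.

We write $\|x\|_S^2=x^\top Sx$, $g^*$ for the conjugate of $g$, and $t_+=\max\{t,0\}$. The indicator, the Euclidean projection and the relative interior of a closed convex set $Q$ are $\delta_Q$, $\mathcal P_Q$ and $\operatorname{ri}Q$. Balls are closed. The letter $C$ denotes a positive constant independent of $k$, which may change from line to line.

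### 2.2. Decentralized Optimization Problem

The problem of [1] is

$$\min_{\tilde x\in\mathbb R^n}\ \sum_{i=1}^m f_i(\tilde x)+g_i(\tilde x)\quad\text{s.t.}\quad A_i\tilde x=b_i,\quad \tilde x\in\Omega_i,\quad i\in\mathcal V. \tag{1}$$

Let $x=\operatorname{col}(x_1,\dots,x_m)$, $f(x)=\sum_i f_i(x_i)$, $g(x)=\sum_i g_i(x_i)$ and $F=f+g$. Let $Nx$ stack the pairs $(C_{ij}x_i,C_{ji}x_j)$ over the edges, and define

$$Kx=\operatorname{col}(Nx,x,x),\qquad \mathcal D=\prod_{(i,j)\in\mathcal E}\{(z_1,z_2):z_1+z_2=0\}\times\prod_i\Omega_i\times\prod_i\mathcal A_i,$$

where $\mathcal A_i=\{z:A_iz=b_i\}$. With $h=\delta_{\mathcal D}$, problem (1) amounts to minimizing $F(x)+h(Kx)$. Its Lagrangian is

$$\mathcal L(x,y)=F(x)+\langle y,Kx\rangle-h^*(y).$$

**Assumption 1.**

(i) Each $f_i:\mathbb R^n\to\mathbb R$ is convex with a $\beta_i$-Lipschitz gradient, where $\beta_i>0$.

(ii) Each $g_i$ is proper, closed and convex. Each $\Omega_i$ is a polyhedron, for example a box with possibly infinite bounds.

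(iii) The graph $\mathcal G$ is connected.

(iv) The Lagrangian has a saddle point.

The analysis in [1] uses (iv) through the existence of a fixed point. Since the constraints are polyhedral, (iv) holds whenever (1) is solvable and the $g_i$ are finite. The saddle points form a product $X^*\times Y^*$ of closed convex sets. We denote the optimal value by $F_{\rm opt}$.

### 2.3. Growth of the Multipliers

Fix $x^*=\operatorname{col}(\tilde x^*,\dots,\tilde x^*)\in X^*$ and set

$$\mathcal R(y,\eta)=\big[g(x^*)+g^*(\eta)-\langle\eta,x^*\rangle\big]+\big[h^*(y)-\langle y,Kx^*\rangle\big]+\|\nabla f(x^*)+\eta+K^\top y\|^2. \tag{2}$$

All three terms are nonnegative. They vanish together exactly when $y\in Y^*$ and $\eta=-\nabla f(x^*)-K^\top y$.

**Definition 1.** The multipliers have *growth exponent* $\theta\in(0,1]$ on a ball $\mathcal B$ if, for some $x^*\in X^*$ and some $C$,

$$\operatorname{dist}(y,Y^*)^2\le C\,\mathcal R(y,\eta)^\theta\qquad\text{for all }(y,\eta)\in\mathcal B. \tag{3}$$

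Once $x^*$ is fixed, both sides of (3) depend on $f$ only through the vector $\nabla f(x^*)$.

**Definition 2.** A function is *piecewise smooth* if it has the form

$$\max_l\varphi_l+\delta_{\{z:\ \psi_l(z)\le0\text{ for all }l\}},$$

with finitely many convex functions $\varphi_l,\psi_l:\mathbb R^n\to\mathbb R$ having locally Lipschitz gradients. The constraints may be absent. If present, they must be all affine or have a common strictly feasible point.

This class contains all polyhedral convex functions, including the $\ell_1$ penalty used in [1].

## 3. Algorithm Development

We analyze the following algorithm without modification.

**Algorithm 1** (Feng et al. [1]). Starting from arbitrary values, each agent $i$ computes, for $j\in\mathcal N_i$ and $k=0,1,\dots$,

$$
\begin{aligned}
\bar w_{ij}^k&=\tfrac12(w_{ij}^k+w_{ji}^k)+\tfrac12\omega_{(i,j)}(C_{ij}x_i^k+C_{ji}x_j^k),\\
\bar u_i^k&=\operatorname{prox}_{\mu_i\delta^*_{\Omega_i}}(u_i^k+\mu_ix_i^k),\qquad
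\bar v_i^k=\operatorname{prox}_{\sigma_i\delta^*_{\mathcal A_i}}(v_i^k+\sigma_ix_i^k),\\
x_i^{k+1}&=\operatorname{prox}_{\gamma_ig_i}\Big(x_i^k-\gamma_i\big(\nabla f_i(x_i^k)+\bar u_i^k+\bar v_i^k+\textstyle\sum_{j\in\mathcal N_i}C_{ij}^\top\bar w_{ij}^k\big)\Big),\\
w_{ij}^{k+1}&=\bar w_{ij}^k+\omega_{(i,j)}C_{ij}(x_i^{k+1}-x_i^k),\\
u_i^{k+1}&=\bar u_i^k+\mu_i(x_i^{k+1}-x_i^k),\qquad v_i^{k+1}=\bar v_i^k+\sigma_i(x_i^{k+1}-x_i^k).
\end{aligned}
$$

**Assumption 2** (Stepsize conditions of [1]). All stepsizes are positive, $\omega_{(i,j)}=\omega_{(j,i)}$, and

$$\gamma_i\Big(\frac{\beta_i}2+\mu_i+\sigma_i+\sum_{j\in\mathcal N_i}\omega_{(i,j)}\Big)<1,\qquad i\in\mathcal V.$$

## 4. Convergence Analysis

Assumptions 1 and 2 are in force throughout this section. Put $y=\operatorname{col}(w,u,v)$, $\bar y=\operatorname{col}(\bar w,\bar u,\bar v)$ and $U=\operatorname{col}(y,x)$. Let $\Lambda$, $\Gamma$ and $B$ be the diagonal matrices of the dual stepsizes, the primal stepsizes and the constants $\beta_i$. Let $S=\operatorname{blkdiag}\{\Lambda^{-1},\Gamma^{-1}\}$. Assumption 2 provides $\kappa\in(0,1)$ with

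$$\tfrac12B+K^\top\Lambda K\preceq\kappa^2\Gamma^{-1}. \tag{4}$$

Write $\Delta^k=U^k-U^{k+1}=\operatorname{col}(r^k,s^k)$ and $p^k=\Lambda^{-1}r^k$. The optimality conditions of the proximal steps give the compact form

$$
\begin{aligned}
\bar y^k&=y^{k+1}+\Lambda Ks^k,\\
\zeta^k&:=Kx^{k+1}+p^k\in\partial h^*(\bar y^k),\\
\eta^k&:=\Gamma^{-1}s^k-\nabla f(x^k)-K^\top\bar y^k\in\partial g(x^{k+1}).
\end{aligned}\tag{5}
$$

In particular, $\zeta^k\in\mathcal D$ and $h^*(\bar y^k)=\langle\bar y^k,\zeta^k\rangle$. The fixed points of the iteration are the saddle points of $\mathcal L$.

The first lemma is a two-point version of the estimate in [1,5] that retains the monotonicity terms.

**Lemma 1.** *Apply one iteration to two arbitrary states. Let a hat denote the difference of corresponding quantities, let $+$ mark updated values, and put $G=\nabla f(x)$. Then*

$$\|\hat U\|_S^2-\|\hat U^+\|_S^2\ge(1-\kappa)\big(\|\hat\Delta\|_S^2+2\|\hat G\|_{B^{-1}}^2\big)+2\langle\hat{\bar y},\hat\zeta\rangle+2\langle\hat x^+,\hat\eta\rangle, \tag{6}$$

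*and both inner products are nonnegative.*

**Proof.** Nonnegativity follows from the monotonicity of $\partial h^*$ and $\partial g$. By (5),

$$\langle\hat{\bar y},\hat\zeta\rangle+\langle\hat x^+,\hat\eta\rangle=\langle\hat U,S\hat\Delta\rangle-\|\hat\Delta\|_S^2+\langle K\hat s,\hat r\rangle-\langle\hat x-\hat s,\hat G\rangle .$$

Hence the left side of (6), minus the last two terms on its right, equals

$$\|\hat\Delta\|_S^2-2\langle K\hat s,\hat r\rangle+2\langle\hat x,\hat G\rangle-2\langle\hat s,\hat G\rangle.$$

Cocoercivity gives $\langle\hat x,\hat G\rangle\ge\|\hat G\|^2_{B^{-1}}$. Young's inequality gives

$$2\langle K\hat s,\hat r\rangle\le\kappa\|\hat r\|^2_{\Lambda^{-1}}+\frac1\kappa\|\hat s\|^2_{K^\top\Lambda K},\qquad 2\langle\hat s,\hat G\rangle\le2\kappa\|\hat G\|^2_{B^{-1}}+\frac1{2\kappa}\|\hat s\|_B^2.$$

Now (4) yields (6). □

Let $\mathcal T$ be the linear subspace parallel to the affine hull of $Y^*$. Part (d) below adapts the classical argument for Fejér monotone sequences whose target set has an interior point [17] (Proposition 5.10).

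**Lemma 2.** *The iterates have the following properties.*

(a) *$U^k$ converges to a saddle point $U^\infty$, and $\|\Delta^k\|_S$ is nonincreasing and tends to zero.*

(b) *$\sum_{j\ge k}\|\Delta^{j+1}-\Delta^j\|^2\le C\|\Delta^k\|^2$.*

(c) *$\sum_k\mathcal R(\bar y^k,\eta^k)<\infty$ for every choice of $x^*\in X^*$.*

(d) *$\sum_k\|\mathcal P_{\mathcal T}p^k\|<\infty$.*

**Proof.** Applying (6) to $U^j$ and $U^{j+1}$ gives the monotonicity in (a), and summing gives (b).

Next apply (6) to $U^k$ and a fixed point $(y^*,x^*)$, and put $\eta^*=-\nabla f(x^*)-K^\top y^*$. The $S$-distance to this fixed point is nonincreasing, and the four nonnegative sequences

$$\|\Delta^k\|^2,\quad\|\nabla f(x^k)-\nabla f(x^*)\|^2,\quad\langle\bar y^k-y^*,\zeta^k-Kx^*\rangle,\quad\langle x^{k+1}-x^*,\eta^k-\eta^*\rangle \tag{7}$$

are summable. The iteration map is continuous, so every cluster point of $U^k$ is fixed. Monotonicity of the distances then gives (a).

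At $(\bar y^k,\eta^k)$, the first bracket in (2) equals $g(x^*)-g(x^{k+1})+\langle\eta^k,x^{k+1}-x^*\rangle$. It is at most the fourth quantity in (7), because $\eta^*\in\partial g(x^*)$. The second bracket equals $\langle\bar y^k,\zeta^k-Kx^*\rangle$. It is at most the third quantity, because $y^*$ is normal to $\mathcal D$ at $Kx^*$. The last term of (2) equals $\|\Gamma^{-1}s^k-\nabla f(x^k)+\nabla f(x^*)\|^2$, which is also summable. This proves (c).

For $y\in Y^*$, put

$$d_k(y)=\|U^k-(y,x^*)\|_S^2-\|U^{k+1}-(y,x^*)\|_S^2\ge0.$$

Choose $y^\circ\in\operatorname{ri}Y^*$ and $\rho>0$ such that $y^\circ+e\in Y^*$ whenever $e\in\mathcal T$ and $\|e\|\le\rho$. Since $d_k(y^\circ+e)=d_k(y^\circ)-2\langle p^k,e\rangle$, we obtain $2\rho\|\mathcal P_{\mathcal T}p^k\|\le d_k(y^\circ)$. The right side telescopes, which proves (d). □

By (5) and Lemma 2(a), the sequence $(\bar y^k,\eta^k)$ converges. We now follow the Lagrangian along the iterates. Define

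$$\ell_k=\mathcal L(x^{k+1},\bar y^k),\qquad W_k=\langle p^k,\bar y^k-\bar y^{k+1}\rangle .$$

**Lemma 3.** *For all $k$,*

$$C^{-1}\|\Delta^k\|^2\le\ell_k-\ell_{k+1}+2W_k+C\|\Delta^{k+1}-\Delta^k\|^2, \tag{8}$$

$$|\ell_k-F_{\rm opt}|\le C\|\Delta^k\|\big(\|x^{k+1}-x^\infty\|+\|\bar y^k-y^\infty\|\big). \tag{9}$$

**Proof.** The descent lemma for $f$ and the subgradient inequality for $\eta^{k+1}$ give

$$\ell_{k+1}\le\mathcal L(x^{k+1},\bar y^{k+1})-\|s^{k+1}\|^2_{\Gamma^{-1}-B/2}.$$

By (5), $-p^k$ is a supergradient of $\mathcal L(x^{k+1},\cdot)$ at $\bar y^k$. Therefore $\mathcal L(x^{k+1},\bar y^{k+1})\le\ell_k+W_k$, and

$$\|s^{k+1}\|^2_{\Gamma^{-1}-B/2}\le\ell_k-\ell_{k+1}+W_k. \tag{10}$$

The first line of (5) gives

$$\bar y^k-\bar y^{k+1}=r^k+(r^{k+1}-r^k)+\Lambda K(s^k-s^{k+1}). \tag{11}$$

By Young's inequality, $\frac12\|r^k\|^2_{\Lambda^{-1}}\le W_k+C\|\Delta^{k+1}-\Delta^k\|^2$. Add this to (10). Since $\Gamma^{-1}-B/2\succ0$ and $\|s^k\|^2\le2\|s^{k+1}\|^2+2\|s^{k+1}-s^k\|^2$, we obtain (8).

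The vector $e^k=\Gamma^{-1}s^k+\nabla f(x^{k+1})-\nabla f(x^k)$ is a subgradient of $\mathcal L(\cdot,\bar y^k)$ at $x^{k+1}$, and $\|e^k\|\le C\|\Delta^k\|$. Thus

$$\mathcal L(x^{k+1},y^\infty)+\langle p^k,y^\infty-\bar y^k\rangle\le\ell_k\le\mathcal L(x^\infty,\bar y^k)+\langle e^k,x^{k+1}-x^\infty\rangle.$$

The saddle inequalities $\mathcal L(x^\infty,\bar y^k)\le F_{\rm opt}\le\mathcal L(x^{k+1},y^\infty)$ now give (9). □

The terms $W_k$ account for the dual ascent in (8). We bound their sum by treating motion along $Y^*$ and motion away from $Y^*$ separately.

**Lemma 4.** *There is a sequence $\epsilon_k\to0$ such that, for $k\ge1$,*

$$k\|\Delta^{2k}\|_S^2\le\|\Delta^k\|_S\Big[\epsilon_k+C\Big(\sum_{j=k}^{2k}\operatorname{dist}(\bar y^j,Y^*)^2\Big)^{1/2}\Big]. \tag{12}$$

**Proof.** Write $\bar y^j=\pi^j+n^j$ with $\pi^j=\mathcal P_{Y^*}\bar y^j$. We have $\pi^j-\pi^{j+1}\in\mathcal T$. For $j\ge k$, nonexpansiveness of the projection, (11) and Lemma 2(a) give $\|\pi^j-\pi^{j+1}\|\le C\|\Delta^k\|$. Hence

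$$\sum_{j=k}^{2k-1}\langle p^j,\pi^j-\pi^{j+1}\rangle\le C\|\Delta^k\|\sum_{j\ge k}\|\mathcal P_{\mathcal T}p^j\|.$$

The last sum tends to zero by Lemma 2(d).

For the remaining part, summation by parts, the Cauchy–Schwarz inequality and Lemma 2(b) give

$$
\begin{aligned}
\sum_{j=k}^{2k-1}\langle p^j,n^j-n^{j+1}\rangle
&=\langle p^k,n^k\rangle-\langle p^{2k-1},n^{2k}\rangle+\sum_{j=k+1}^{2k-1}\langle p^j-p^{j-1},n^j\rangle\\
&\le C\|\Delta^k\|\Big(\sum_{j=k}^{2k}\|n^j\|^2\Big)^{1/2}.
\end{aligned}
$$

These two estimates bound $\sum_{j=k}^{2k-1}W_j$. Now sum (8) over the same indices. The left side is at least $C^{-1}k\|\Delta^{2k}\|_S^2$. By (9) and Lemma 2(a,b), both $\ell_k-\ell_{2k}$ and the sum of the squared second differences are at most $\|\Delta^k\|_S$ times a null sequence. □

Lemma 4 needs no growth condition. Adding that condition gives the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose the multipliers have growth exponent $\theta\in(0,1]$ on a ball containing the sequence $(\bar y^k,\eta^k)$. Then $U^k$ converges to a saddle point and*

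$$\|U^{k+1}-U^k\|^2=o\big(k^{-1-\theta}\big). \tag{13}$$

*Moreover, for all $i\in\mathcal V$ and $j\in\mathcal N_i$,*

$$|F(x^k)-F_{\rm opt}|+\|x_i^k-x_j^k\|+\|A_ix_i^k-b_i\|+\operatorname{dist}(x_i^k,\Omega_i)=o\big(k^{-(1+\theta)/2}\big). \tag{14}$$

**Proof.** By (3), concavity of $t\mapsto t^\theta$ and Lemma 2(c),

$$\sum_{j=k}^{2k}\operatorname{dist}(\bar y^j,Y^*)^2\le C(k+1)^{1-\theta}\Big(\sum_{j\ge k}\mathcal R(\bar y^j,\eta^j)\Big)^\theta=o(k^{1-\theta}).$$

Put $\chi_k=k^{(1+\theta)/2}\|\Delta^k\|_S$. Then (12) gives $\chi_{2k}^2\le o(1)\chi_k$, so $\chi_{2k}\le\frac12\chi_k+o(1)$. Thus $\chi_k\to0$ along the powers of two. Monotonicity of $\|\Delta^k\|_S$ extends this to all $k$, which proves (13).

Since $\zeta^k\in\mathcal D$, we have $\operatorname{dist}(Kx^{k+1},\mathcal D)\le\|p^k\|$. This controls the last three terms of (14). Finally, $F(x^{k+1})=\ell_k+\langle\bar y^k,p^k\rangle$, so (9) gives $|F(x^{k+1})-F_{\rm opt}|\le C\|\Delta^k\|$. □

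We next verify the growth condition. Say that a closed convex function $\varphi$ has a *quadratic upper model* at $z$ if $\partial\varphi(z)\neq\emptyset$ and, for every sufficiently small $d$, there is $d'$ with

$$\|d'-d\|\le C\|d\|^2,\qquad\varphi(z+d')\le\varphi(z)+\delta^*_{\partial\varphi(z)}(d)+C\|d\|^2. \tag{15}$$

**Lemma 5.** *A piecewise smooth function has a polyhedral subdifferential and a quadratic upper model at each point of its domain. If $\varphi$ has a quadratic upper model at $z$, then on every bounded set of vectors $\eta$,*

$$\varphi(z)+\varphi^*(\eta)-\langle\eta,z\rangle\ge C^{-1}\operatorname{dist}(\eta,\partial\varphi(z))^2. \tag{16}$$

**Proof.** For a piecewise smooth function, the subdifferential is the convex hull of the active $\nabla\varphi_l(z)$ plus the cone generated by the active $\nabla\psi_l(z)$. It is therefore polyhedral.

If its support function is infinite at $d$, (15) is trivial. Otherwise $\langle\nabla\psi_l(z),d\rangle\le0$ for the active constraints, so $\psi_l(z+d)\le C\|d\|^2$ for all $l$ and small $d$. For affine constraints, $z+d$ is feasible and we take $d'=d$. In the other case, moving a fraction $O(\|d\|^2)$ of the way toward the strictly feasible point gives a feasible point $z+d'$. Taylor's formula for the active $\varphi_l$ then gives (15).

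For (16), put $e=\eta-\mathcal P_{\partial\varphi(z)}\eta$ and $d=\tau e$ with $\tau>0$. Then $\langle\eta,d\rangle-\delta^*_{\partial\varphi(z)}(d)=\tau\|e\|^2$. Testing the supremum that defines $\varphi^*(\eta)$ at $z+d'$ bounds the left side of (16) from below by $(\tau-C\tau^2)\|e\|^2$. Fix $\tau$ small enough. □

Parts (a) and (b) below combine growth of the individual terms with linear regularity of an intersection. Zhou and So [18] use this strategy for primal error bounds. Here it is applied only to the multipliers.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and start Algorithm 1 anywhere.*

(a) *If every $g_i$ is piecewise smooth, then (13) and (14) hold with $\theta=1$. The squared residual is $o(1/k^2)$ and the errors in (14) are $o(1/k)$.*

(b) *The same holds if, at some solution $\tilde x^*$, every $g_i$ has a quadratic upper model and some zero $(y,\eta)$ of $\mathcal R$ satisfies $\eta_i\in\operatorname{ri}\partial g_i(\tilde x^*)$ for each $i$ whose subdifferential $\partial g_i(\tilde x^*)$ is not polyhedral.*

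(c) *If every $g_i$ is semialgebraic, then (13) and (14) hold with some $\theta>0$.*

**Proof.** By Lemma 5, (a) is a special case of (b). For (b), the zero set of $\mathcal R$ is the intersection of the following sets in the $(y,\eta)$-space:

$$\{\eta_i\in\partial g_i(\tilde x^*)\}\ \ (i\in\mathcal V),\qquad\{y\in\partial h(Kx^*)\},\qquad\{\nabla f(x^*)+\eta+K^\top y=0\}.$$

Apply (16) to each $g_i$ and to the polyhedral function $h$. On any ball, the squared distance to each of these sets is at most $C\mathcal R$.

We use the following theorem [19] (Corollary 3). Suppose finitely many closed convex sets in a Euclidean space have a common point that lies in the relative interior of each nonpolyhedral one. Then, on bounded sets, the distance to their intersection is at most a constant times the largest individual distance. This gives (3) with $\theta=1$ on every ball.

For (c), $\mathcal R$ is lower semicontinuous and semialgebraic, because $\nabla f(x^*)$ is a constant vector. Hence $Y^*$ is semialgebraic. For any ball $\mathcal B$, the set

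$$\{(y,\eta,t):(y,\eta)\in\mathcal B,\ \mathcal R(y,\eta)\le t\le1\}$$

is compact and semialgebraic. On it, the continuous semialgebraic function $\operatorname{dist}(y,Y^*)^2$ vanishes wherever $t$ does. The Łojasiewicz inequality [20] (Corollary 2.6.7) gives $\operatorname{dist}(y,Y^*)^2\le Ct^\theta$ for some $\theta\in(0,1]$. This proves (3) where $\mathcal R\le1$. Elsewhere on $\mathcal B$, (3) follows from boundedness.

Theorem 1 now applies in all three cases. □

**Remark 1.** Group norms have a quadratic upper model everywhere, since each Euclidean norm in the sum is either smooth near the point or vanishes at it. So does the nuclear norm. To see this, take $X=\operatorname{blkdiag}\{\Sigma,0\}$ with $\Sigma\succ0$. A Schur complement writes $X+H$ as a matrix of the same rank as $X$ plus $\operatorname{blkdiag}\{0,H_{22}+O(\|H\|^2)\}$. The nuclear norm is smooth on matrices of fixed rank, so

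$$\|X+H\|_*\le\|X\|_*+\operatorname{tr}H_{11}+\|H_{22}\|_*+O(\|H\|^2),$$

which is (15). When the relative interior condition in (b) fails for these norms, (c) still applies.

## 5. Tightness Examples

We show by explicit constructions that (13) cannot be improved.

**Theorem 3.** *Let $\theta\in(0,1]$, and let $\varepsilon_k>0$ tend to zero. Fix a connected graph, constants $\beta_i>0$, and stepsizes satisfying Assumption 2 with $\gamma_i=\gamma$ and $\sigma_i=\sigma$ for all $i$. There are an instance satisfying Assumption 1, with growth exponent $\theta$ on every ball, and a starting point such that*

$$\limsup_{k\to\infty}\frac{k^{1+\theta}\|U^{k+1}-U^k\|^2}{\varepsilon_k}=\infty. \tag{17}$$

*For $\theta=1$ one can take $n=1$ and $g_i=0$. For $\theta<1$ one can take $n=3$ and $f_i=0$.*

**Proof.** For $j\ge1$ put $\tau_j=4^{-j}$. Choose positive integers $H_1<H_2<\cdots$ with $\varepsilon_{H_j}\le\tau_j^{11}$, and put $\nu_j=\tau_j^2H_j^{-1/2}$.

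All agents receive the same data and starting point. We take $\Omega_i=\mathbb R^n$ and start the dual variables at zero. By induction, the $x_i^k$ coincide, $\bar w^k=0$ and $\bar u^k=0$.

**The case $\theta=1$.** Take $g_i=0$, $A_i=0$, $b_i=0$ and

$$f_i'(t)=\beta\sum_j\nu_j^2(t-\tau_j/2)_+,\qquad\beta=\min_i\beta_i.$$

The proof of Theorem 2(a) gives (3). The algorithm is gradient descent, started at $t^0=1$. Its update map is increasing because $\gamma\beta<2$ and $\sum_j\nu_j^2<1/2$. At points $t\le2\tau_j$, the step is at most $8\tau_j^5/H_j$. Comparison with the orbit starting at $2\tau_j$ gives $t^{H_j}\ge\tau_j$. The next step is therefore at least $\gamma\beta\tau_j^5/(2H_j)$, which proves (17).

**The case $\theta<1$.** The variable is $(a,t,z)$, the constraint is $z=0$, and the starting point is $(0,1,0)$. The coordinate $a$ will rotate slowly against the multiplier, while $t$ delays the damping of this rotation.

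*Step 1: a family of instances.* Define

$$
\begin{aligned}
\phi(t)&=\sum_j\nu_j(t-\tau_j/2)_+,\\
M(t,q)&=\max_{\xi\ge|q|^{1/\theta}}\big(2\xi\phi(t)-\xi^2\big)=\phi(t)^2-\big(|q|^{1/\theta}-\phi(t)\big)_+^2,\\
\Pi_\rho(a,q)&=\max_{|q'-q|\le\rho}\big(aq'-\rho|q'|\big),\qquad\rho\ge0.
\end{aligned}
$$

Both $M$ and $\Pi_\rho$ are convex in the first argument and concave in $q$. The function $\Pi_\rho$ vanishes on $[-\rho,\rho]^2$ and tends locally uniformly to $\Pi_0(a,q)=aq$ as $\rho\to0$. It satisfies

$$\Pi_\rho(a,0)\ge0,\qquad\Pi_\rho(a,q)\le(|a|-\rho)_+(|q|+\rho).$$

Consider an empty, finite or infinite sum

$$P(a,q)=\sum_{l\ge1}\alpha_l\Pi_{\rho_l}(a-c_l,q),\qquad0<\alpha_l\le2^{-l}.$$

Call it *admissible* if each interval $J_l=[c_l-\rho_l,c_l+\rho_l]$ lies in the middle half of $J_{l-1}$, where $J_0=[-1,1]$. For admissible $P$, set

$$L(a,t,q)=P(a,q)+M(t,q),\qquad g_i(a,t,z)=\max_{|q|\le1}\{L(a,t,q)+qz\}.$$

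Then $g_i$ is finite and convex. Let $c$ lie in the middle half of every $J_l$. The bounds on $\Pi_\rho$, together with $\phi(t)\le|t|$, give

$$L(a,t,0)\ge\phi(t)^2,\qquad L(a,t,q)\le|a-c||q|+2|a-c|^2+2t^2-\tfrac12|q|^{2/\theta}. \tag{18}$$

Thus $g_i\ge0$ and $g_i$ vanishes at $\tilde x^*=(c,0,0)$. This point is a solution with multiplier $y=0$.

Maximizing over $q$ in (18) gives $g_i(\tilde x^*+d)\le C\|d\|^{2/(2-\theta)}$ for $\|d\|\le1$. By conjugation, the first bracket of (2) is at least $C^{-1}\|\eta\|^{2/\theta}$ on bounded sets. Here $\mathcal D$ is a subspace, and $\mathcal R<\infty$ forces $y\in\mathcal D^\perp$. Since $\mathcal D^\perp\cap\ker K^\top\subset Y^*$, such $y$ satisfy

$$\operatorname{dist}(y,Y^*)\le C\|K^\top y\|\le C(\|\eta\|+\|\eta+K^\top y\|).$$

Hence (3) holds on every ball.

*Step 2: the slow coordinate.* For $k\ge1$, let $q^k$ be the third component of $\eta_i^{k-1}\in\partial g_i(a^k,t^k,z^k)$. Partial conjugation [21] (Theorem 37.5) gives

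$$\gamma^{-1}(a^{k-1}-a^k,\ t^{k-1}-t^k)\in\partial_{a,t}L,\qquad z^k\in\partial_q\big(-L+\delta_{[-1,1]}\big), \tag{19}$$

both at $(a^k,t^k,q^k)$. We have $\bar v_i^k=(0,0,\lambda^k)$, where

$$\lambda^k=\lambda^{k-1}+\sigma(2z^k-z^{k-1}),\qquad q^k=\gamma^{-1}(z^{k-1}-z^k)-\lambda^{k-1}.$$

Eliminating $\lambda$ yields

$$q^k-q^{k+1}=\gamma^{-1}(z^{k-1}-2z^k+z^{k+1})+\sigma(2z^k-z^{k-1}). \tag{20}$$

Put $\xi^k=\max\{\phi(t^k),|q^k|^{1/\theta}\}$. By (19), $t^{k-1}-t^k\in2\gamma\xi^k\partial\phi(t^k)$. The Fenchel equality and (18) give

$$\langle\eta_i^{k-1},x_i^k-\tilde x^*\rangle\ge g_i(x_i^k)-L(c,0,q^k)\ge\tfrac12(\xi^k)^2.$$

Lemma 1 therefore gives $\sum_k(\xi^k)^2\le C_0$, with $C_0$ independent of $P$.

Below $2\tau_j$, the slopes of $\phi$ are at most $2\nu_j$. Among the first $H_j+1$ steps of $t^k$, those that land below $2\tau_j$ have total length at most

$$4\gamma\nu_j\sqrt{C_0(H_j+1)}=O(\tau_j^2).$$

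So $t^k\ge\tau_j$ for $k\le H_j+1$, for all large $j$ and every admissible $P$. Consequently,

$$M(t^k,\cdot)\text{ is constant on }[-D_j,D_j]\text{ for }k\le H_j+1,\qquad D_j=(\nu_j\tau_j/2)^\theta. \tag{21}$$

*Step 3: inserting one rotation.* Let $P$ be a finite admissible sum with all $\rho_l>0$. Along its orbit, $a^k$ converges. Choose $c$ different from this limit, in the interior of the middle half of the last interval. We claim that, for all large $j$, the orbit associated with $P+H_j^{-1/2}(a-c)q$ satisfies

$$\|\Delta^{H_j}\|\ge C^{-1}D_jH_j^{-1/2}, \tag{22}$$

with $C$ independent of $j$.

Translate $a$ so that $c=0$. Write $H=H_j$, $D=D_j$, $\alpha=H^{-1/2}$ and

$$E_k=\big(\sigma(a^k)^2/\gamma+(q^k)^2\big)^{1/2}.$$

Since $P$ vanishes near the origin, there is $R\in(0,1)$ such that, whenever $E_k\le R$, (19) gives

$$a^{k-1}-a^k=\gamma\alpha q^k,\qquad|z^k+\alpha a^k|\le(2/\theta)|q^k|^{2/\theta-1}. \tag{23}$$

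Here $2/\theta-1>1$. By (20) and (23), for small enough $R$ and $\alpha$,

$$|E_{k+1}-E_k|\le\tfrac1{10}(E_{k-1}+E_k+E_{k+1})\quad\text{if }E_{k-1},E_k,E_{k+1}\le R. \tag{24}$$

Shrink $R$ so that $\liminf E_k>R$ on the unperturbed orbit. By (5), $|E_{k+1}-E_k|\le C\|\Delta^{k-1}\|_S$ on every orbit. Choose $k_1$ such that, on the unperturbed orbit, $E_{k_1}>R$ and $C\|\Delta^{k_1-1}\|_S<R/4$.

Proximal maps are continuous under locally uniform convergence of finite convex functions. These two strict inequalities therefore persist for small $\alpha$. Monotonicity of the residual then gives $|E_{k+1}-E_k|<R/4$ for all $k\ge k_1$ on the perturbed orbit.

It follows by induction that $E_{k+1}\ge E_k/2$ for $k\ge k_1$. This is immediate if $E_k\ge R/2$. Otherwise $k>k_1$, (24) applies, and the induction hypothesis $E_{k-1}\le2E_k$ gives $E_{k+1}\ge\frac7{11}E_k$.

For large $j$ we have $D<R$ and $H\ge k_1$. Let $k_2$ be the last index in $[k_1,H+1]$ with $E_{k_2}>D$. By (21), $z^k=-\alpha a^k$ for $k_2<k\le H+1$. For $k_2+2\le k\le H$, equations (20) and (23) become

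$$a^{k+1}=a^k-\gamma\alpha q^{k+1},\qquad(1+\alpha^2)(q^{k+1}-q^k)=\sigma\alpha a^k-\gamma\sigma\alpha^2q^k.$$

This linear map is $I+\alpha J+O(\alpha^2)$, where $J(a,q)=(-\gamma q,\sigma a)$ is skew for the norm defining $E_k$. Hence $E_{k+1}\ge(1-C\alpha^2)E_k$ for these $k$. The first two steps after $k_2$ lose at most a factor of four, and $H\alpha^2=1$. We conclude that $E_{H+1}\ge C^{-1}D$.

Finally, put

$$e=(a^{H+1},q^{H+1}),\qquad e'=\big((a^H-a^{H+1})/\gamma,\ z^{H+1}\big).$$

By (19), $e'$ belongs to the saddle subdifferential of $L(\cdot,t^{H+1},\cdot)$, restricted to $|q|\le1$, at $e$. This operator is monotone. By (21), for large $j$ it equals $\alpha J_0$ on the open disc of radius $D$, where $J_0(a,q)=(q,-a)$. Choose $d$ with $\|d\|=D/2$ such that $J_0d$ points along $e$. Monotonicity gives

$$\|e'\|(\|e\|+D/2)\ge\langle e',e-d\rangle\ge\alpha\langle J_0d,e\rangle=\alpha D\|e\|/2.$$

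Since $\|e\|\ge C^{-1}D$, we get $\|e'\|\ge C^{-1}\alpha D$. Also $\|e'\|\le C\|\Delta^H\|$, because $|z^{H+1}|\le\|p^H\|$. This proves (22).

*Step 4: repeating the construction.* By (22), the ratio in (17) at $k=H_j$ is at least $C^{-1}\tau_j^{6\theta-11}$, which tends to infinity.

Start from $P=0$. At stage $l$, apply Step 3 with a new, large $j$, so that $\alpha_l=H_j^{-1/2}\le2^{-l}$ and the ratio at $H_j$ exceeds $l$. By continuity, for large $j$ the finitely many strict inequalities from earlier stages still hold. Then replace $(a-c)q$ by $\Pi_{\rho_l}(a-c,q)$, with $\rho_l>0$ small enough to preserve admissibility and all $l$ inequalities.

The sums converge locally uniformly to an admissible $P$. For this $P$, the ratio is at least $l$ at the index chosen in stage $l$, for every $l$. This proves (17). □

**Remark 2.** In the example for $\theta=1$, we have $t^k\to0$ and $t^{H_j}\ge4^{-j}$, where $H_j$ may grow arbitrarily fast. Thus Theorem 2(a) covers instances whose iterates converge at no polynomial rate. By [9], their fixed-point maps satisfy no Hölder error bound on bounded sets containing the orbit.

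## 6. Conclusions

For Algorithm 1, a growth exponent $\theta$ of the multipliers yields the squared residual rate $o(1/k^{1+\theta})$, and no better rate follows from that exponent alone. For piecewise smooth nonsmooth costs, the condition holds with $\theta=1$ whenever multipliers exist. The $O(1/k)$ rate of [1] then improves to $o(1/k^2)$ under the original stepsizes and for arbitrary convex smooth costs. We have not quantified how the constants depend on the network, and we have not determined the best exponent for a given semialgebraic regularizer.
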